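# A Descent Property That Characterizes Gaussian Smoothing in Zeroth-Order Non-smooth Non-convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A zeroth-order method with a vanishing smoothing parameter $\lambda_n$ descends on an objective that keeps changing. On a non-convex function these changes can raise the value by an amount of order $\lambda_n$. We ask whether this actually happens for the two time-scale projected method of Paul and Bhatnagar. With Gaussian perturbations it does not. For every Lipschitz objective, almost surely on runs where the projection is eventually inactive, the mean value of the queried points never rises by more than $o(\lambda_n)$ after step $n$. Such runs also never converge to a compact Lebesgue-null set of local maximizers, however flat or irregular the objective is. In dimension at least two, every other rotation-invariant perturbation with finite moments violates the descent property. With spherical, Rademacher or coordinate perturbations, the iterates can even converge to the unique global maximizer of a piecewise linear function on the plane. The positive results rest on a balance between value and volume that comes from the heat equation.

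## I. Introduction

Let $\mathcal X\subset\mathbb R^d$ be compact and convex, and consider
$$\min_{x\in\mathcal X} f(x):=\mathbb E[F(x,\zeta)],\tag{1}$$
where $f$ is Lipschitz and only the noisy values $F(x,\zeta)$ can be observed.

Zeroth-order methods for (1) query the points $x_n\pm\lambda_nU_n$. The direction $U_n$ may be a coordinate vector [2], a Rademacher vector [3], uniform on a sphere [4], [5], $q$-Gaussian [6], or Gaussian [7]. Stationarity under vanishing smoothing is studied in [8], [9]. Paul and Bhatnagar [1] combine Gaussian directions with projection and with averaging on a faster time scale (compare [10]), and study convergence to Clarke stationary points. Every local maximizer is Clarke stationary, so a guarantee of this kind does not say that the method goes downhill.

Results that exclude bad stationary points rely on local structure. For smooth problems they use negative curvature [11]–[13], and the second-order guarantees of [14] use a Lipschitz gradient. For the stochastic subgradient method they use active manifolds and regularity [15], [16]. Li and Hu [17] dispense with regularity when the noise is Gaussian, but require a definable objective and a target point whose limiting subdifferential excludes zero. Under bounded noise, avoidance can fail [17], [18]. We know of no avoidance theorem for the local maxima of an arbitrary Lipschitz function.

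Let $q_n$ be the conditional mean of an oracle output at step $n$, and let $f_\infty$ be the limit of $f(x_n)$. The usual analysis treats each reduction of $\lambda_n$ as an error and gives $f_\infty\le q_n+O(\lambda_n)$. An error of this size is enough to lift the iterates to the top of a peak. We therefore ask: 1) whether the method ends at least as low as the points it was sampling, up to $o(\lambda_n)$; 2) whether it can end at a local maximum; and 3) whether the answers depend on the perturbation being Gaussian.

Our approach is guided by a computation for the flow $\dot x=-\nabla f_{\lambda(t)}(x)$, where $f_\lambda$ is the Gaussian smoothing of $f$. Let $J$ be the Jacobian determinant of the flow. The heat equation and Liouville's formula give
$$\frac{d}{dt}f_{\lambda}(x)=-\|\nabla f_\lambda(x)\|^2+\theta\,\frac{d}{dt}\log J,\qquad \theta=-\lambda\dot\lambda>0 .$$
Thus a trajectory can climb only by expanding volume, and there is little room to expand in $\mathcal X$. This resembles the energy–entropy balance of thermodynamics. We prove a version of it for the discrete, noisy, two time-scale recursion.

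The closest earlier idea is from scale-space theory, where the Gaussian kernel is singled out because it does not enhance local extrema [19]–[21]. The heat equation is also used in Gaussian continuation [22], [23]. The scale-space principle concerns exact extrema of $f_\lambda$. It does not control iterates that may linger near degenerate saddles of $f_\lambda$, and its converse does not produce a run of an algorithm.

Our contributions are the following.

1. For every Lipschitz $f$, the Gaussian method satisfies $\sup_{m\ge n}q_m\le q_n+o(\lambda_n)$ almost surely on runs where the projection is eventually inactive (Theorem 1).
2. Such runs do not converge to a compact null set of local maximizers. No curvature, growth or definability condition is imposed (Theorem 2).
3. For $d\ge2$, the descent property characterizes the Gaussian among rotation-invariant laws with finite moments (Theorem 3).
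4. For spherical and for finitely supported perturbations, the method can converge to a unique global maximizer (Theorem 4).

## II. Notation

We write $\mathcal P_{\mathcal X}$ for the Euclidean projection, $B(x,r)$ for the closed ball, $\operatorname{Leb}$ for Lebesgue measure and $\Delta$ for the Laplacian. The letter $C$ denotes deterministic constants that do not depend on time indices.

We write $X_n=\tilde O(r_n)$ if, almost surely, for every $\eta>0$ we have $\|X_n\|\le n^\eta r_n$ for all large $n$. By the Borel–Cantelli lemma, this holds when $r_n$ is deterministic and $\|X_n\|_{L^j}\le C_jr_n$ for every $j$.

We use two standard martingale facts [25]. First, the Burkholder and Minkowski inequalities give, for martingale differences $d_k$ and $j\ge2$,
$$\Big\|\sup_n\Big\|\sum_{k\le n}d_k\Big\|\Big\|_{L^j}\le C_j\Big(\sum_k\|d_k\|_{L^j}^2\Big)^{1/2}.\tag{2}$$
Second, a square-integrable martingale converges where its predictable variation is finite, and is of smaller order than that variation elsewhere.

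## III. The Two Time-Scale Method and Its Query Values

Let $U$ be a symmetric random vector with finite moments of all orders. Let $U_n,\zeta_n^1,\zeta_n^2$, $n\ge1$, be independent copies of $U,\zeta,\zeta$. Define
$$\tilde g_n(x)=\frac{F(x+\lambda_nU_n,\zeta_n^1)-F(x-\lambda_nU_n,\zeta_n^2)}{2\lambda_n}\,U_n .$$
Starting from a fixed $(x_1,y_1)\in\mathcal X\times\mathbb R^d$, the method is
$$y_{n+1}=y_n+\beta_n(\tilde g_n(x_n)-y_n),\qquad x_{n+1}=\mathcal P_{\mathcal X}(x_n-\alpha_ny_n).\tag{3}$$
For $U\sim\mathcal N(0,I)$ this is the algorithm of [1].

Let $\mathcal F_n$ be generated by the samples with index less than $n$. Note that $x_{n+1}$ is $\mathcal F_n$-measurable. Put
$$f_\lambda(x)=\mathbb E f(x+\lambda U),\qquad q_n=f_{\lambda_n}(x_n),$$
and define the events
$$\mathcal I_N=\{x_n\in\operatorname{int}\mathcal X\text{ for all }n\ge N\},\qquad \mathcal I=\bigcup_N\mathcal I_N .$$

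**Assumption 1.** The function $F$ is jointly measurable, and $F(\cdot,\zeta)$ is $L(\zeta)$-Lipschitz on $\mathbb R^d$. Both $L(\zeta)$ and $F(0,\zeta)$ have finite moments of all orders. Moreover, $\operatorname{Var}F(x,\zeta)>0$ for every $x\in\mathcal X$.

**Assumption 2.** The parameters are $\alpha_n=\alpha_1n^{-a}$, $\beta_n=\beta_1n^{-b}$ and $\lambda_n=\lambda_1n^{-c}$, with positive prefactors and
$$b\ge0,\qquad c>0,\qquad \max\{b+c,\ \tfrac12+2c\}<a\le1 .$$
If $b=0$, we require $\beta_1<1$.

Both assumptions are in force throughout. We set $L=\mathbb EL(\zeta)$ and
$$\kappa=\tfrac13\min\{c,\ a-b-c,\ a-2c-\tfrac12\}\in(0,\tfrac16).$$
We fix $n_0$ such that $4/n\le\beta_n<1$ and $\delta_n:=n^{-2\kappa}\le1/8$ for all $n\ge n_0$.

**Remark 1.** Assumption 1 asks more of the noise than [1] does, but allows every Lipschitz $f$, for instance with additive Gaussian noise. Under the condition $\sum\beta_n^2/\lambda_n^2<\infty$ of [1], the lower bound on $a$ reduces to $\alpha_n/(\beta_n\lambda_n)\to0$. This is time-scale separation adjusted for the Lipschitz constant $O(1/\lambda)$ of $\nabla f_\lambda$. The exponents $a=0.9$, $b=0.6$ simulated in [1] satisfy Assumption 2 for every $c$ permitted there.

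We use no theorem of [1]. In particular, we do not use the uniform inclusion $\nabla f_\lambda(x)\in\partial f(x)+B(0,r(\lambda))$ with $r(\lambda)\to0$, which fails for $f(x)=|x|$ when $0<x\ll\lambda$.

## IV. Almost Sure Descent under Gaussian Smoothing

### A. Properties of the Averaged Estimator

Write $\tilde g_n(x_n)=g_n+\xi_n$ with $g_n=\mathbb E[\tilde g_n(x_n)\mid\mathcal F_n]$. Assumption 1 gives
$$\|g_n\|\le L\,\mathbb E\|U\|^2,\qquad \mathbb E[\|\xi_n\|^j\mid\mathcal F_n]\le C_j\lambda_n^{-j}.$$
We remove the lag by a change of variables familiar from momentum methods (see, e.g., [24]). For $n\ge N\ge n_0$, set
$$\epsilon_n=\sum_{k\ge n}\alpha_k\prod_{i=n}^{k-1}(1-\beta_i),\qquad \gamma_n=\beta_n\epsilon_{n+1},\qquad z_n=x_n-\epsilon_ny_n,$$
$$e_{N,n}=\sum_{k=N}^{n-1}\beta_k\prod_{i=k+1}^{n-1}(1-\beta_i)\,\xi_k .$$

**Lemma 1.** For any law of $U$ as in Section III, the following hold.

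(a) $\epsilon_n=\alpha_n+(1-\beta_n)\epsilon_{n+1}$ and $\alpha_n\le\epsilon_n\le\alpha_n/\beta_n\le C\lambda_nn^{-3\kappa}$. Also $\alpha_n(1-Cn^{-3\kappa})\le\gamma_n\le\alpha_n$.

(b) If $x_{n+1}\in\operatorname{int}\mathcal X$, then $z_{n+1}=z_n-\gamma_n\tilde g_n(x_n)$.

(c) $\|y_n-e_{N,n}\|\le\max\{\|y_N\|,C\}$ and $\|e_{N,n}\|_{L^j}\le C_j\sqrt{\beta_n}/\lambda_n$. The latter bound also holds conditionally on $\mathcal F_N$.

(d) $\|\epsilon_ne_{N,n}\|_{L^j}\le C_j\lambda_nn^{-3\kappa}$. Moreover,
$$x_n-z_n=\tilde O(\lambda_nn^{-3\kappa}),\qquad \gamma_n\tilde g_n(x_n)=\tilde O(\lambda_nn^{-1/2-3\kappa}).$$

*Proof.* The recursion for $\epsilon_n$ follows from its definition. Put $r_k=\alpha_k/\beta_k$ and $\Pi_k=\prod_{i=n}^{k-1}(1-\beta_i)$. Then $\epsilon_n=\sum_{k\ge n} r_k(\Pi_k-\Pi_{k+1})$. Summation by parts gives
$$0\le r_n-\epsilon_n=\sum_{k\ge n}(r_k-r_{k+1})\Pi_{k+1}\le\sum_{k\ge n}\frac{r_k}{k\beta_k}(\Pi_k-\Pi_{k+1})\le\frac{r_n}{n\beta_n},$$
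since $r_k/(k\beta_k)$ decreases. As $1-b>3\kappa$, part (a) follows.

If $x_{n+1}$ is interior, the projection is inactive. Substituting (3) and the recursion in (a) gives (b).

The vector $y_n-e_{N,n}$ is a convex combination of $y_N,g_N,\dots,g_{n-1}$. By (2), $\|e_{N,n}\|_{L^j}^2\le C_j\lambda_n^{-2}\sigma_n$, where $\sigma_N=0$ and $\sigma_{n+1}=(1-\beta_n)\sigma_n+\beta_n^2$. Since $n\beta_n\ge4$, induction gives $\sigma_n\le2\beta_n$. This proves (c).

Part (d) follows from (a), (c), the moment bound on $\xi_n$, and the inequalities $a-2c\ge\frac12+3\kappa$ and $b<1$. ∎

**For the rest of Section IV, $U\sim\mathcal N(0,I)$.** Then $\mathbb E\tilde g_n(x)=\nabla f_{\lambda_n}(x)$ [7], and the derivative of $f_\lambda$ with respect to $\lambda^2/2$ is $\Delta f_\lambda$.

**Lemma 2.** Let $j\ge1$, $\eta\in(0,1)$ and $\mu\in\mathbb R$. Suppose that $z\in\mathcal X+B(0,1)$, $\lambda\le\lambda_1$, $\lambda'\in[\lambda/2,\lambda]$ and $\|x-z\|\le\lambda$. Then
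$$\|\nabla^jf_{\lambda'}(x)\|\le C_j\lambda^{1-j},\qquad \|\nabla^jf_{\lambda'}(x)\|\le C_{j,\eta,\mu}\,\lambda^{-j}\big(\mathbb E|f(z+\lambda U)-\mu|\big)^{1-\eta}.$$

*Proof.* Let $\varphi$ be the density of $U$, and put $t=\lambda/\lambda'\in[1,2]$ and $v=(x-z)/\lambda$. Differentiating the convolution gives
$$\nabla^jf_{\lambda'}(x)=\lambda^{-j}\,\mathbb E[\chi\,k(U)],\qquad \chi=f(z+\lambda U)-\mu,\qquad k(u)=t^{d+j}\frac{(\nabla^j\varphi)(t(v-u))}{\varphi(u)} .$$
Here $\|k(u)\|\le C_j(1+\|u\|)^je^{\|u\|}$. Taking $\mu=f(z)$ gives the first bound. The second follows from Hölder's inequality in the form
$$\mathbb E[|\chi|\,\|k\|]\le(\mathbb E|\chi|)^{1-\eta}\big(\mathbb E[|\chi|\,\|k\|^{1/\eta}]\big)^\eta .\qquad ∎$$

We call an eventually positive sequence $V_n$ a *gauge* along a sample path if
$$\sup\big\{\|\nabla^jf_{\lambda'}(x)\|:\ \|x-z_n\|\le\lambda_n,\ \lambda_{n+1}\le\lambda'\le\lambda_n\big\}=\tilde O(\lambda_n^{-j}V_n),\qquad j=2,3,4 .$$
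By Lemma 2, $V_n=\lambda_n$ is almost surely a gauge. Near a local maximum we will use the depth below the maximum, which may be much smaller.

### B. The Balance Between Value and Volume

#### 1) Analysis of the Value

Put $e_n=e_{n_0,n}$ and $\bar y_n=y_n-e_n$, so that $\bar y_{n+1}=(1-\beta_n)\bar y_n+\beta_ng_n$. Define
$$h_n=f_{\lambda_n}(z_n),\qquad p_n=\nabla f_{\lambda_n}(z_n),\qquad \theta_n=\frac{c\lambda_n^2}{n\alpha_n},$$
$$Q_n=\gamma_n\langle p_n,\xi_n\rangle+\tfrac12\gamma_n\|p_n\|^2+\tfrac12\gamma_n\|g_n\|^2-\tfrac14\alpha_n\|\bar y_n\|^2 .$$
The sequence $\theta_n$ is a multiple of $n^{-(1+2c-a)}$, and $0<1+2c-a<\frac12$.

**Proposition 1.** Almost surely on $\mathcal I$, every gauge $V_n$ satisfies
$$h_{n+1}-h_n\le-\theta_n\gamma_n\Delta f_{\lambda_n}(x_n)-Q_n+\tilde O(n^{-1-3\kappa}V_n).$$

*Proof.* By Lemma 1, both $x_n$ and $z_{n+1}$ lie within $\tilde O(\lambda_nn^{-3\kappa})$ of $z_n$.

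**Step 1: Changing the smoothing parameter.** Let $s_n=(\lambda_n^2-\lambda_{n+1}^2)/2$. By the heat equation, there is $\lambda'\in[\lambda_{n+1},\lambda_n]$ with
$$f_{\lambda_{n+1}}(z_{n+1})-f_{\lambda_n}(z_{n+1})=-s_n\Delta f_{\lambda'}(z_{n+1}).$$
We have $s_n=O(\lambda_n^2/n)$ and $s_n-\theta_n\gamma_n=O(\lambda_n^2n^{-1-3\kappa})$. The gauge bounds for $j=3,4$ give
$$\Delta f_{\lambda'}(z_{n+1})-\Delta f_{\lambda_n}(x_n)=\tilde O(\lambda_n^{-2}n^{-3\kappa}V_n).$$
Hence this step contributes $-\theta_n\gamma_n\Delta f_{\lambda_n}(x_n)+\tilde O(n^{-1-3\kappa}V_n)$.

**Step 2: Moving the point.** Taylor's formula and Lemma 1(b), (d) give
$$f_{\lambda_n}(z_{n+1})-h_n=-\gamma_n\langle p_n,g_n+\xi_n\rangle+\tilde O(n^{-1-6\kappa}V_n).$$
Write $-2\langle p_n,g_n\rangle=-\|p_n\|^2-\|g_n\|^2+\|p_n-g_n\|^2$. With $\Lambda_n=\sup_{B(z_n,\lambda_n)}\|\nabla^2f_{\lambda_n}\|$, we have
$$\tfrac12\gamma_n\|p_n-g_n\|^2\le\alpha_n\Lambda_n^2\epsilon_n^2\big(\|\bar y_n\|^2+\|e_n\|^2\big).$$
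Since $\Lambda_n\le C/\lambda_n$, the first term is eventually at most $\frac14\alpha_n\|\bar y_n\|^2$. For the second, use $\Lambda_n^2=\tilde O(\lambda_n^{-3}V_n)$, Lemma 1(c) and $\epsilon_n\beta_n\le\alpha_n$. This bounds it by
$$\tilde O\big(\alpha_n^2\lambda_n^{-4}\cdot\epsilon_n\lambda_n^{-1}V_n\big)=\tilde O(n^{-1-9\kappa}V_n).$$
Adding the two steps proves the claim. ∎

**Lemma 3.** Almost surely:

(a) $\inf_{m\ge n}\sum_{k=n}^{m}Q_k\ge-\tilde O(\lambda_nn^{-3\kappa})$;

(b) the partial sums of $\sum_kQ_k/\theta_k$ are bounded below.

*Proof.* Let $T_n=\frac12\epsilon_n\|\bar y_n\|^2$. Convexity and Lemma 1(a) give
$$T_{n+1}\le T_n-\tfrac12\alpha_n\|\bar y_n\|^2+\tfrac12\gamma_n\|g_n\|^2 .$$
Since $\alpha_n\ge\beta_n\epsilon_n$, it follows that
$$Q_n\ge\gamma_n\langle p_n,\xi_n\rangle+\tfrac12\gamma_n\|p_n\|^2+T_{n+1}-(1-\beta_n/2)T_n .\tag{4}$$

For (a), sum (4). We have $T_n=\tilde O(\lambda_nn^{-3\kappa})$. By (2), the supremum of the martingale tail has $L^j$ norm at most $C_j(\sum_{k\ge n}\alpha_k^2/\lambda_k^2)^{1/2}\le C_j\lambda_nn^{-3\kappa}$.

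For (b), divide (4) by $\theta_n$. Since $\theta_n/\theta_{n-1}\ge1-1/n\ge1-\beta_n/2$, the last two terms contribute at least $T_{n+1}/\theta_n-T_n/\theta_{n-1}$, which telescopes. Put $\omega_n=\gamma_n/\theta_n$. Then $\omega_n/\lambda_n^2\le Cn\alpha_n^2/\lambda_n^4\le C$. So the martingale $\sum\omega_n\langle p_n,\xi_n\rangle$ has predictable variation at most $C\sum\omega_n\|p_n\|^2$. Its sum with $\frac12\sum\omega_n\|p_n\|^2$ is therefore bounded below. ∎

#### 2) Analysis of the Volume

The map $\tilde g_n$ is Lipschitz with constant
$$K_n=\frac{(L(\zeta_n^1)+L(\zeta_n^2))\|U_n\|}{2\lambda_n}.$$
Let $A_n=\{\alpha_nK_n\le\beta_n\delta_n\}$ and $\Omega_N=\bigcap_{n\ge N}A_n$. Since $\alpha_nK_n/\beta_n=\tilde O(n^{-3\kappa})$, almost surely $\Omega_N$ occurs for all large $N$.

Run (3) *without projection* from $(x_N,y_N)=(w,y)$, using the same samples, and let $\Phi_{N,n}(w,y)$ be the resulting value of $z_n$. In the variables $z_n$ and $v_n=\epsilon_ny_n$, this recursion is
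$$z_{n+1}=z_n-\gamma_n\tilde g_n(z_n+v_n),\qquad v_{n+1}=(1-\alpha_n/\epsilon_n)v_n+\gamma_n\tilde g_n(z_n+v_n).\tag{5}$$

Along the actual trajectory, $D_n=\nabla\tilde g_n(x_n)$ exists almost surely, by Rademacher's theorem and because $U_n$ has a density. It has rank at most one and norm at most $K_n$. By dominated convergence,
$$\mathbb E[D_n\mid\mathcal F_n]=H_n:=\nabla^2f_{\lambda_n}(x_n).$$
Define matrices by $Z_N=I$, $Z_N'=0$ and
$$Z_{n+1}=Z_n-\gamma_nD_n(Z_n+Z_n'),\qquad Z'_{n+1}=(1-\alpha_n/\epsilon_n)Z'_n+\gamma_nD_n(Z_n+Z_n').\tag{6}$$
On $\mathcal I_N$, the chain rule gives $Z_n=\partial_w\Phi_{N,n}(x_N,y_N)$. The next lemma is an invariant-cone argument of the kind used in invariant manifold theory.

**Lemma 4.** Let $n\ge N\ge n_0$. On $A_N\cap\dots\cap A_{n-1}$, the Lipschitz map $\Phi_{N,n}(\cdot,y)$ is injective for every $y$. On the same event, $Z_n$ is invertible and $\|Z_n'Z_n^{-1}\|\le4\delta_n$.

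*Proof.* Let $(\hat z_k,\hat v_k)$ be the difference of two solutions of (5) with the same $y$, so that $\hat v_N=0$. Suppose $\|\hat v_k\|\le4\delta_k\|\hat z_k\|$. The two values of $\gamma_k\tilde g_k$ then differ by at most $2\beta_k\delta_k\|\hat z_k\|$. Since $0\le1-\alpha_k/\epsilon_k\le1-\beta_k$,
$$\|\hat z_{k+1}\|\ge(1-\beta_k/4)\|\hat z_k\|,\qquad \|\hat v_{k+1}\|\le4\delta_k(1-\beta_k/2)\|\hat z_k\| .$$
Also $\delta_{k+1}\ge(1-\beta_k/4)\delta_k$. Hence $\|\hat v_{k+1}\|\le4\delta_{k+1}\|\hat z_{k+1}\|$, and $\hat z_k\ne0$ implies $\hat z_{k+1}\ne0$. The same induction applies to $(Z_ku,Z_k'u)$ for each vector $u$. ∎

Set $P_{N,n}=Z_n'Z_n^{-1}$ on the event in Lemma 4, and $P_{N,n}=0$ otherwise. This matrix is $\mathcal F_n$-measurable. Define
$$\ell_{N,n}=-\sum_{k=N}^{n-1}\gamma_k\operatorname{tr}\big(H_k(I+P_{N,k})\big).$$
We have $|\operatorname{tr}(H_nP_{N,n})|\le4d\delta_n\|H_n\|$ and $\theta_n\gamma_n\le c\lambda_n^2/n$. Proposition 1 therefore gives, almost surely on $\mathcal I$,
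$$h_{n+1}-h_n\le\theta_n(\ell_{N,n+1}-\ell_{N,n})-Q_n+\tilde O(n^{-1-2\kappa}V_n).\tag{7}$$
The error bound is uniform in $N\in[n_0,n]$. The next result bounds $e^{\ell_{N,n}}$ by the available volume.

**Proposition 2.** There are events $\Gamma_N$ with the following properties.

(a) Almost surely, for every large $n$, some $\Gamma_N$ with $n-n^\kappa\le N\le n$ occurs.

(b) For all large $N$, all $n\ge N$ and every Borel set $S$,
$$\mathbb E\big[e^{\ell_{N,n}};\ \Gamma_N\cap\mathcal I_N\cap\{z_n\in S\}\big]\le CN^{4d}\operatorname{Leb}(S).\tag{8}$$

*Proof.* **Step 1: The determinant.** Since $D_k$ has rank at most one, (6) gives on $\Omega_N$
$$\det Z_{k+1}=\big(1-\gamma_k\operatorname{tr}(D_k(I+P_{N,k}))\big)\det Z_k .$$
The subtracted term has modulus at most $2\gamma_kK_k\le\frac14$. Hence $|\log\det Z_n-\ell_{N,n}|\le\Xi_N$ on $\Omega_N$, where
$$\Xi_N=\sup_{n}\Big|\sum_{k=N}^{n-1}\gamma_k\operatorname{tr}\big((D_k-H_k)(I+P_{N,k})\big)\Big|+4\sum_{k\ge N}\gamma_k^2K_k^2 .$$
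By (2), $\|\Xi_N\|_{L^j}\le C_jN^{-3\kappa}$. Thus $\Xi_N\to0$ almost surely.

**Step 2: A density bound for one step.** By continuity, $\sigma^2:=\min_{x\in\mathcal X}\operatorname{Var}F(x,\zeta)>0$. Call step $n$ *good* if
$$\|U_n\|\le2,\qquad |F(x_n,\zeta_n^1)-F(x_n,\zeta_n^2)|\ge\sigma,\qquad \lambda_n(L(\zeta_n^1)+L(\zeta_n^2))\le\sigma/8 .$$
By the Paley–Zygmund inequality, there is $\pi_0>0$ such that $\mathbb P(n\text{ is good}\mid\mathcal F_n)\ge\pi_0$ for all large $n$.

Fix $x_n,\zeta_n^1,\zeta_n^2$ satisfying the last two conditions, and write $U_n=r\omega$ with $\|\omega\|=1$. Then $\tilde g_n(x_n)=t(r)\omega$, where
$$t(r)=\frac{r\psi(r)}{2\lambda_n},\qquad \psi(r)=F(x_n+\lambda_nr\omega,\zeta_n^1)-F(x_n-\lambda_nr\omega,\zeta_n^2).$$
The function $\psi$ is $\sigma/8$-Lipschitz, so $|(r\psi)'-\psi(0)|\le\sigma/2$ almost everywhere on $[0,2]$. For large $n$ it follows that $|t'|\ge1$ and that $t'$ has the sign of $\psi(0)$. This sign does not depend on $\omega$. Consequently $|t(r)|\ge r$ and $r^{d-1}dr\le|t|^{d-1}|dt|$. Integrating in polar coordinates and using $\varphi\le1$, we obtain
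$$\mathbb P(n\text{ is good},\ \tilde g_n(x_n)\in S\mid\mathcal F_n)\le\operatorname{Leb}(S).\tag{9}$$

**Step 3: The events.** Define
$$\Gamma_N'=\{N-2\text{ and }N-1\text{ are good},\ \|y_N\|\le N\},\qquad \Gamma_N=\Gamma_N'\cap\Omega_N\cap\{\Xi_N\le1\}.$$
For large $n$, the probability that no $N\in[n-n^\kappa,n]$ is preceded by two good steps is at most $(1-\pi_0^2)^{n^\kappa/3}$, which is summable. The other conditions hold for all large $N$ almost surely. This proves (a).

If $x_N$ is interior, it equals an $\mathcal F_{N-2}$-measurable vector minus $\alpha_{N-1}\beta_{N-2}\tilde g_{N-2}(x_{N-2})$. Likewise, $y_N$ equals an $\mathcal F_{N-1}$-measurable vector plus $\beta_{N-1}\tilde g_{N-1}(x_{N-1})$. Apply (9) twice. The law of $(x_N,y_N)$, restricted to $\Gamma'_N\cap\{x_N\in\operatorname{int}\mathcal X\}$, has density at most
$$(\alpha_{N-1}\beta_{N-2}\beta_{N-1})^{-d}\le CN^{3d}.$$

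Now condition on the samples with index at least $N$. They determine $\Omega_N$ and $\Phi_{N,n}$, and they are independent of $\mathcal F_N$. By Step 1, the conditional version of the left side of (8) is at most
$$CN^{3d}\,\mathbf 1_{\Omega_N}\int_{\|y\|\le N}\int_{\mathbb R^d}|\det\partial_w\Phi_{N,n}(w,y)|\ \mathbf 1_S(\Phi_{N,n}(w,y))\,dw\,dy .$$
By Lemma 4 and the area formula for injective Lipschitz maps [26], the inner integral is at most $\operatorname{Leb}(S)$. This proves (b). ∎

### C. Almost Sure Behavior of the Iterates

#### 1) Descent of the Query Values

**Theorem 1.** Let $U\sim\mathcal N(0,I)$, and let Assumptions 1 and 2 hold. Almost surely on $\mathcal I$, the sequence $f(x_n)$ has a limit $f_\infty$, and for all large $n$,
$$f_\infty\le\sup_{m\ge n}q_m\le q_n+\lambda_nn^{-\kappa}.\tag{10}$$

*Proof.* Apply (8) with $S=\mathcal X+B(0,1)$, which eventually contains $z_n$. By Markov's inequality, the event
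$$\Gamma_N\cap\mathcal I_N\cap\{z_n\in S,\ \ell_{N,n}>(4d+3)\log n\}$$
has probability at most $Cn^{-3}$. This is summable over the pairs $N\le n$. Thus, almost surely on $\mathcal I$, for every large $N$ at which $\Gamma_N$ occurs, we have $\ell_{N,n}\le(4d+3)\log n$ for all $n\ge N$.

Fix such an $N$ and let $m>N$. Since $\ell_{N,N}=0$ and $\theta_k$ is a multiple of a negative power of $k$,
$$\sum_{k=N}^{m-1}\theta_k(\ell_{N,k+1}-\ell_{N,k})=\sum_{k=N+1}^{m-1}(\theta_{k-1}-\theta_k)\ell_{N,k}+\theta_{m-1}\ell_{N,m}\le C\theta_N\log N .$$
Moreover, $\theta_N\le C\lambda_NN^{-c}\le C\lambda_NN^{-3\kappa}$. Summing (7) with $V_k=\lambda_k$ and using Lemma 3(a), we get
$$\sup_{m\ge N}h_m-h_N\le\tilde O(\lambda_NN^{-2\kappa}).$$

For an arbitrary large $n$, choose $N$ as in Proposition 2(a). We have
$$|h_{k+1}-h_k|\le L\|z_{k+1}-z_k\|+L\sqrt d\,(\lambda_k-\lambda_{k+1}),$$
so Lemma 1(d) gives $|h_n-h_N|=\tilde O(\lambda_nn^{\kappa-1/2})$. It also gives $|q_m-h_m|\le L\|x_m-z_m\|=\tilde O(\lambda_mm^{-3\kappa})$. Since $\kappa<\frac16$, the second inequality in (10) follows.

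That inequality implies $\limsup q_n\le\liminf q_n$, so the bounded sequence $q_n$ converges. Finally, $|q_n-f(x_n)|\le L\sqrt d\,\lambda_n$, so $f(x_n)$ has the same limit. ∎

#### 2) Avoidance of Local Maxima

At a flat maximum the depth of the iterates can be far smaller than the error in (10). We therefore return to (7) with a smaller gauge. Local maximizers are always meant relative to $\mathbb R^d$.

**Theorem 2.** Under the hypotheses of Theorem 1, let $M\subset\mathcal X$ be a compact set of local maximizers of $f$ with $\operatorname{Leb}(M)=0$. Then
$$\mathbb P\big(\mathcal I\cap\{\operatorname{dist}(x_n,M)\to0\}\big)=0 .$$

*Proof.* Every local maximum value is the maximum of $f$ over some rational ball, so $f(M)$ is countable. By Theorem 1, $f(x_n)$ converges on the event in question, and its limit lies in $f(M)$. We may therefore assume that $f$ equals a constant $\mu$ on $M$. By compactness, $f\le\mu$ on $M+B(0,2\rho)$ for some $\rho>0$. Suppose that the event has positive probability.

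**Step 1: The depth is a gauge.** Put $V_n=\mu-h_n+1/n$. On the event, $V_n\to0$. Once $\operatorname{dist}(z_n,M)\le\rho$ and $n$ is large,
$$\mathbb E_U(f(z_n+\lambda_nU)-\mu)^+\le L\lambda_n\mathbb E\big[\|U\|;\ \|U\|>\rho/\lambda_n\big]\le\frac1{4n}.$$
Hence
$$V_n\ge\mathbb E_U|f(z_n+\lambda_nU)-\mu|+\frac1{2n}.$$
Since $V_n^{1-\eta}\le(2n)^\eta V_n$, Lemma 2 shows that $V_n$ is a gauge. By (7), for all large $n$ and all $N\in[n_0,n]$,
$$V_{n+1}\ge(1-n^{-1-\kappa})V_n-\theta_n(\ell_{N,n+1}-\ell_{N,n})+Q_n-n^{-2}.\tag{11}$$

**Step 2: Localization.** Note that $\sum n^{-2}/\theta_n<\infty$. Use Proposition 2(a), Lemma 3(b) and Egorov's theorem. They give an arbitrarily large deterministic $N$, a constant $C_0$, and an event $A\subset\Gamma_N\cap\mathcal I_N$ of positive probability on which:

- (11) and $0<V_n\le1$ hold for all $n\ge N$;
- $R_n:=\sum_{k=N}^{n-1}(Q_k-k^{-2})/\theta_k\ge-C_0$ for all $n\ge N$;
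- $\operatorname{dist}(z_n,M)\le\rho_n$ for a deterministic sequence $\rho_n\downarrow0$.

Define
$$\Pi_n=\prod_{k=N}^{n-1}(1-k^{-1-\kappa})^{-1},\quad W_n=\Pi_nV_n,\quad \vartheta_n=\Pi_{n+1}\theta_n,\quad u_n=\ell_{N,n}-R_n .$$
The products $\Pi_n$ are bounded, and $\vartheta_n$ decreases if $N$ is large. On $A$, inequality (11) becomes
$$W_{n+1}-W_n\ge-\vartheta_n(u_{n+1}-u_n),\qquad u_N=0,\qquad 0<W_n\to0 .\tag{12}$$

**Step 3: The volume cannot collapse.** By (12),
$$u_{n+1}+\frac{W_{n+1}}{\vartheta_{n+1}}\ge u_{n+1}+\frac{W_{n+1}}{\vartheta_n}\ge u_n+\frac{W_n}{\vartheta_n}.$$
Thus $u_m+W_m/\vartheta_m\ge0$ for every $m\ge N$.

For $m'>m$, put $\pi_n=(\vartheta_{n-1}-\vartheta_n)/\vartheta_m$ for $m<n<m'$, and $\pi_{m'}=\vartheta_{m'-1}/\vartheta_m$. These deterministic weights are nonnegative and sum to one. Summing (12) from $m$ to $m'-1$ gives
$$\sum_{n=m+1}^{m'}\pi_nu_n\ge u_m+\frac{W_m-W_{m'}}{\vartheta_m}\ge-\frac{W_{m'}}{\vartheta_m}.$$
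Since $1+u_n\le e^{u_n}\le e^{C_0}e^{\ell_{N,n}}$, we obtain on $A$
$$1-\frac{W_{m'}}{\vartheta_m}\le e^{C_0}\sum_{n=m+1}^{m'}\pi_ne^{\ell_{N,n}} .$$
Take expectations over $A$, apply (8), and let $m'\to\infty$. Bounded convergence gives
$$\mathbb P(A)\le Ce^{C_0}N^{4d}\operatorname{Leb}\big(M+B(0,\rho_m)\big).$$
As $m\to\infty$, the right side tends to zero because $M$ is compact and null. This contradicts $\mathbb P(A)>0$. ∎

**Corollary 1.** Almost surely, $x_n$ does not converge to a strict local maximizer in $\operatorname{int}\mathcal X$. Almost surely on $\mathcal I$, no strict local maximizer is even a cluster point of $x_n$.

*Proof.* Strict local maximizers are countable, and convergence to an interior point implies $\mathcal I$. Theorem 2, applied to singletons, gives the first claim.

Since $\|x_{n+1}-x_n\|\le\epsilon_n\|y_n\|\to0$, the cluster set is connected. On $\mathcal I$, $f$ is constant on this set by Theorem 1. If the set contains a strict local maximizer, it is therefore a singleton, which Theorem 2 excludes. ∎

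## V. Failure of Descent for Other Perturbations

In this section $d\ge2$, $0\in\operatorname{int}\mathcal X$, and the support of $U$ spans $\mathbb R^d$. The method starts from any $x_1\in\operatorname{int}\mathcal X$ with $y_1=0$. The oracle is $F(x,\zeta)=f(x)+\zeta$ with $\zeta\sim\mathcal N(0,1)$. The objectives constructed below depend only on the law of $U$, and they work for all parameters satisfying Assumption 2.

### A. Attraction for Homogeneous Objectives

Let $f$ be Lipschitz and positively homogeneous of degree one. Put $G(w)=\mathbb E[f(w+U)U]$. This map is Lipschitz, and
$$g_n=G(x_n/\lambda_n),\qquad q_n=\lambda_nf_1(x_n/\lambda_n).$$
The counterexamples in [17], [18] rescale a homogeneous objective by the step size. We rescale by the smoothing parameter.

**Lemma 5.** Suppose that $G(w^*)=0$ and that $G$ has a positive definite derivative at $w^*$. Then for every $r>0$, with positive probability, $\|x_n/\lambda_n-w^*\|\le2r$ for all large $n$.

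*Proof.* Decreasing $r$ if necessary, choose $\sigma>0$ such that $\langle G(w^*+v),v\rangle\ge2\sigma\|v\|^2$ for $\|v\|\le r$. Below, $\eta>0$ is chosen small and then $N$ is chosen large.

**Step 1: Entering.** The conditional support of $\tilde g_n(x_n)$ contains the line $\mathbb Ru$ for each $u$ in the support of $U$. Starting from $y_n=0$, two consecutive values on this line move $x_n$ to any prescribed interior point of $x_n+\mathbb Ru$ and restore $y_{n+2}=0$. The value $\tilde g_n=0$ leaves such a state unchanged.

Finitely many of these moves lead from $x_1$ to $0$ within $\operatorname{int}\mathcal X$. For large $N$, at most $d$ more lead to $\lambda_Nw^*$. By continuity of the updates, the event
$$\|x_N/\lambda_N-w^*\|<r/2,\qquad\|y_N\|<1$$
has positive probability.

**Step 2: Staying.** Let $\tau_n=\gamma_n/\lambda_{n+1}$ and $S_n=\sum_{k=N}^{n-1}\tau_k\xi_k$. We have $\sum\tau_k^2/\lambda_k^2<\infty$. By (2) and Lemma 1(c), (d), with conditional probability at least $\frac12$ given $\mathcal F_N$,
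$$\|S_n\|\le\eta\quad\text{and}\quad\epsilon_n\|e_{N,n}\|\le\eta\lambda_n\qquad\text{for all }n\ge N .$$
When this event and the event of Step 1 both occur, $\|x_n-z_n\|\le2\eta\lambda_n$ for all $n\ge N$.

Put $v_n=z_n/\lambda_n-w^*+S_n$, so that $\|v_N\|\le r$. Suppose $\|v_n\|\le r$. Then $\|x_n/\lambda_n-w^*-v_n\|\le3\eta$. Also $x_n-\alpha_ny_n=O(\lambda_n)$ is interior. Lemma 1(b) gives
$$v_{n+1}=v_n-\tau_nG(x_n/\lambda_n)+\Big(\frac{\lambda_n}{\lambda_{n+1}}-1\Big)\frac{z_n}{\lambda_n}.$$
Since $\tau_n\to0$ and $n\tau_n\to\infty$,
$$\|v_{n+1}\|\le(1-\sigma\tau_n)r+C\eta\tau_n+C/n\le r .$$
The claim follows by induction. ∎

### B. Characterization of the Gaussian Law

We write $x=(s,x')\in\mathbb R\times\mathbb R^{d-1}$ and $\mathbf e=(1,0)$.

**Theorem 3.** Let $U$ be rotation invariant, with finite moments of all orders, and not Gaussian. Then there are a Lipschitz function $f$ and $\delta>0$ such that, with positive probability,
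$$x_n\to0\qquad\text{and}\qquad f(0)\ge q_n+\delta\lambda_n\ \text{ for all large }n .$$
Consequently, among such rotation-invariant laws, the conclusion of Theorem 1 holds for every Lipschitz objective if and only if the law is Gaussian.

*Proof.* Scaling $U$ only changes the prefactors $\alpha_1,\lambda_1$ and the scale of $y_n$, so Theorem 1 covers every isotropic Gaussian. By Lemma 5, it remains to find a homogeneous Lipschitz $f$ and a point $w^*$ with
$$f_1(w^*)<0,\qquad G(w^*)=0,\qquad\nabla G(w^*)\succ0 .\tag{13}$$

Let $X,Y$ be the first two coordinates of $U$, and normalize $\mathbb EX^2=1$. Put $\mu_k=\mathbb EY^{2k}$ and $\nu_k=\mathbb EX^2Y^{2k}$. Differentiating $\mathbb E[XY^{2k+1}]$ along rotations of the $(X,Y)$ plane gives
$$\mu_{k+1}=(2k+1)\nu_k .$$

**Step 1: Test functions.** For $k\ge0$, let
$$\phi_k(x)=\chi(x)\,\frac{s^{1-2k}}{d-1}\sum_{i=1}^{d-1}(x_i')^{2k},\qquad\phi_k(0)=0 .$$
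Here $\chi$ is a smooth function of $s/\|x\|$, equal to $1$ when $s/\|x\|\ge\frac12$ and to $0$ when $s/\|x\|\le\frac14$. Each $\phi_k$ is Lipschitz, homogeneous of degree one, and smooth away from $0$.

Let $f$ be a finite linear combination of the $\phi_k$, and take $w^*=R\mathbf e$ with $R>0$. Since $\mathbb P(U=-w^*)=0$, we have $\nabla G(w^*)=\mathbb E[U\nabla f(w^*+U)^\top]$. Invariance under signed permutations of $x'$ gives
$$G(w^*)=G_1\mathbf e,\qquad\nabla G(w^*)=\operatorname{diag}(B_1,B_2,\dots,B_2).$$
Define the linear map
$$\Psi_R(f)=\big(f_1(w^*),\ RG_1,\ R^2B_1,\ (d-1)B_2\big).$$
Condition (13) says that $\Psi_R(f)$ has signs $(-,0,+,+)$.

As $R\to\infty$, the event $\|U\|>R/4$ contributes $O(R^{-j})$ for every $j$. On its complement, $\chi(w^*+U)=1$. For $f=\phi_k$, the four quantities $f_1(w^*),G_1,B_1,(d-1)B_2$ are thus, up to this error, the expectations over that complement of
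$$(R+X)^{1-2k}Y^{2k},\qquad X(R+X)^{1-2k}Y^{2k},$$
$$(1-2k)X(R+X)^{-2k}Y^{2k},\qquad 2k(R+X)^{1-2k}Y^{2k}.$$
Expanding in $X/R$ and using the symmetry of $X$ gives
$$R^{2k-1}\Psi_R(\phi_k)\longrightarrow v_k=\big(\mu_k,\ (1-2k)\nu_k,\ 2k(2k-1)\nu_k,\ 2k\mu_k\big).$$
In particular $v_0=(1,1,0,0)$, and $\hat v_k=v_k+(2k-1)\nu_kv_0$ has second coordinate zero.

Suppose that some finite combination of the $\hat v_k$ has signs $(-,0,+,+)$. Take the corresponding combination of the functions $R^{2k-1}\phi_k$. Add a multiple of $R^{-1}\phi_0$ that makes the second coordinate of $\Psi_R$ vanish exactly. This multiple tends to zero, so (13) holds for large $R$.

**Step 2: The only exception is Gaussian.** Suppose that no such combination exists. Discard the second coordinate, and separate the span of the $\hat v_k$ from the open orthant with signs $(-,+,+)$. We obtain $\tau_0,\tau_1,\tau_2\ge0$, not all zero, such that for every $k\ge0$,
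$$\tau_0\big(\mu_k+(2k-1)\nu_k\big)=2k(2k-1)\tau_1\nu_k+2k\tau_2\mu_k .$$
Equivalently,
$$(2k-1)(\tau_0-2k\tau_1)\frac{\nu_k}{\mu_k}=2k\tau_2-\tau_0 .\tag{14}$$

Log-convexity of moments gives $\mu_{k+1}\ge\mu_k$, and hence $\nu_k/\mu_k\ge1/(2k+1)$. If $\tau_1>0$, the left side of (14) tends to $-\infty$ while the right side is bounded below. Thus $\tau_1=0$. Then $\tau_0>0$, since otherwise $\tau_2=0$ as well.

Normalize $\tau_0=1$ and write $\tau=\tau_2$. The case $k=1$ gives $\tau>\frac12$, and
$$\mu_{k+1}=(2k+1)\,\frac{2k\tau-1}{2k-1}\,\mu_k .$$
The moment series of $\mathbb E\cos(tY)$ therefore converges absolutely for all $t$. Let $(\cdot)_k$ denote the rising factorial, and put $u=\tau t^2/2$ and $\varsigma=\frac1{2\tau}-\frac12\in(-\frac12,\frac12)$. Then
$$\mathbb E\cos(tY)=\sum_{k\ge0}\frac{(-\frac1{2\tau})_k}{(-\frac12)_k}\frac{(-u)^k}{k!}=e^{-u}\sum_{k\ge0}\frac{(\varsigma)_k}{(-\frac12)_k}\frac{u^k}{k!}.$$
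The last equality is Kummer's transformation ${}_1F_1(p;q;-u)=e^{-u}{}_1F_1(q-p;q;u)$ [27].

If $\varsigma\ne0$, the ratio $(\varsigma)_k/(-\frac12)_k$ is asymptotic to a nonzero multiple of $k^{\varsigma+1/2}$. It thus tends to $+\infty$ or to $-\infty$, and so does its Poisson average as $u\to\infty$. This contradicts $|\mathbb E\cos(tY)|\le1$.

Hence $\varsigma=0$, $\tau=1$ and $\mathbb E\cos(tY)=e^{-t^2/2}$. By rotation invariance $U$ is Gaussian, contrary to the hypothesis. ∎

### C. Convergence to a Global Maximizer

For the most widely used non-Gaussian perturbations, the conclusion of Theorem 2 fails as well.

**Theorem 4.** Suppose that $U$ is either (a) uniform on the unit sphere, or (b) symmetric with finite support spanning $\mathbb R^d$. Then there are a semialgebraic Lipschitz function $f$ and $\delta_0>0$ such that
$$f(0)=0,\qquad f(x)\le-\delta_0\|x\|\ \text{ for all }x,\qquad\mathbb P(x_n\to0)>0 .$$
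The function is piecewise linear in case (b), and also in case (a) when $d=2$.

*Proof.* In each case we construct a homogeneous $f$ to which Lemma 5 applies.

**Case (a).** Let $\bar f(w)$ be the average of $f$ over $B(w,1)$. The divergence theorem gives $G=\nabla\bar f/d$, as in [4]. Take $w^*=\sqrt2\,\mathbf e$, so that $B(w^*,1)$ is inscribed in the cone $\|x'\|\le s$. For small $\delta>0$, define
$$T(x)=\max\big\{0,\ \delta s-\big|\,\|x'\|-(1-2\delta)s\,\big|\big\}.$$
This function is supported in the thin conical shell $(1-3\delta)s\le\|x'\|\le(1-\delta)s$.

For a unit vector $\omega$ in the shell and $w$ near $w^*$, put
$$\varrho=\langle w,\omega\rangle^2-\|w\|^2+1>0 .$$
The ray through $\omega$ meets $B(w,1)$ between the radii $r_\pm=\langle w,\omega\rangle\pm\sqrt\varrho$. Thus $\bar T(w)$ is a positive constant times $\int T(\omega)k(w,\omega)\,d\omega$, where
$$k(w,\omega)=\int_{r_-}^{r_+}r^d\,dr=\sqrt\varrho\;\mathsf p(\langle w,\omega\rangle,\varrho)$$
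and $\mathsf p$ is a polynomial with $\mathsf p(1,0)=2$.

At $w=w^*$, the quantity $\varrho$ is comparable to $\delta$, and $\langle w^*,\omega\rangle=1+O(\delta)$. Also $\nabla_w\varrho=2\nu$, where
$$\nu=\langle w^*,\omega\rangle\omega-w^*=\tfrac1{\sqrt2}\big(-1,\ \omega'/\|\omega'\|\big)+O(\delta).$$
Differentiation gives
$$\nabla_wk=2\varrho^{-1/2}\big(\nu+O(\delta)\big),\qquad\nabla_w^2k=-2\varrho^{-3/2}\big(\nu\nu^\top+O(\delta)\big).$$
Both $T$ and $\varrho$ are invariant under orthogonal transformations of $\omega'$. Up to $O(\delta)$, the averages of $\nu$ and $\nu\nu^\top$ over these transformations are
$$-\frac{\mathbf e}{\sqrt2}\qquad\text{and}\qquad\operatorname{diag}\Big(\frac12,\frac1{2(d-1)},\dots,\frac1{2(d-1)}\Big).$$
For small $\delta$ we conclude that $\nabla\bar T(w^*)=-t\mathbf e$ with $t>0$, and that $\nabla^2\bar T(w^*)\prec0$.

Now set
$$f(x)=-T(x)-t\max\{|s|,\ \|x'\|/2\}.$$
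The maximum equals $s$ on a neighborhood of $B(w^*,1)$. Hence $\nabla\bar f(w^*)=0$ and $\nabla^2\bar f(w^*)\succ0$.

**Case (b).** Let $\mathcal U$ be the set of nonzero points in the support. Choose $w^*$ outside a finite union of lines, so that $w^*$ is parallel to no $u\in\mathcal U$ and the points $w^*+u$ lie on distinct rays. For each pair $\pm u\in\mathcal U$, choose a vector $v_u=v_{-u}$ with
$$\langle v_u,u\rangle=-\langle u,w^*\rangle,\qquad\langle v_u,w^*\rangle<-\|u\|^2 .$$
The linear function $l_u(x)=\langle v_u+u,x\rangle$ satisfies $l_u(w^*+u)=\langle v_u,w^*\rangle+\|u\|^2<0$. Define
$$f(x)=-\min_{u\in\mathcal U}\max\big\{-l_u(x),\ \delta\|x\|_\infty,\ \delta^{-1}\operatorname{dist}_\infty\big(x,\mathbb R_+(w^*+u)\big)\big\}.$$
This function is homogeneous and piecewise linear, and $f\le-\delta\|\cdot\|_\infty$. For small $\delta$ it equals $l_u$ near $w^*+u$. Hence, for $w$ near $w^*$,
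$$\tfrac12\big(f(w+u)-f(w-u)\big)=\langle u,w-w^*\rangle .$$
It follows that $G(w)=\mathbb E[UU^\top](w-w^*)$ near $w^*$, and $\mathbb E[UU^\top]\succ0$. ∎

**Remark 2.** The event $\mathcal I$ cannot be removed from Theorems 1 and 2. Take Gaussian $U$, $\mathcal X=[0,1]$, $f(x)=\min\{3x,-x\}$, additive Gaussian noise and $b>2c$. Then $G(0)=1$. The state $x_N=0$, $y_N>\frac12$ is reached with positive probability. By Lemma 1(c), for large $N$ there is then positive probability that $|e_{N,n}|<\frac12$ for all $n\ge N$. In that case $y_n>0$ and $x_n=0$ forever, although $0$ is the global maximizer and $q_n=-2\lambda_n\mathbb E|U|$.

**Remark 3.** Theorem 2 does not extend to all non-minimizers. For Gaussian $U$ and $d\ge2$, let $f(x)=\|x\|_1-t\|x\|_\infty$ with $1<t<\mathbb E\|U\|_1/\mathbb E\|U\|_\infty$. Symmetry and the heat equation give $G(0)=0$ and $\nabla G(0)=d^{-1}\mathbb E[f(U)]\,I\succ0$. By Lemma 5, the saddle at $0$ attracts the iterates with positive probability. This agrees with Theorem 1, since $q_n$ approaches $f(0)$ from above on these runs.

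## VI. Conclusion

On Lipschitz objectives, the choice of perturbation affects where the two time-scale method can end. Away from the boundary, Gaussian smoothing makes the mean query value decrease up to $o(\lambda_n)$ and rules out convergence to compact null sets of local maximizers. No other rotation-invariant law with finite moments has the descent property in dimension at least two. Spherical and finitely supported perturbations can lead the iterates to a global maximizer.

We have not treated the exponents $a\le b+c$ allowed in [1], or noise with only two moments. The classification of general symmetric perturbation laws also remains open.

## References

[1] A. K. Paul and S. Bhatnagar, "Zeroth-order non-smooth non-convex optimization via Gaussian smoothing," arXiv:2508.11073, 2025.

[2] J. Kiefer and J. Wolfowitz, "Stochastic estimation of the maximum of a regression function," *Ann. Math. Statist.*, vol. 23, 1952.

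[3] J. C. Spall, "Multivariate stochastic approximation using a simultaneous perturbation gradient approximation," *IEEE Trans. Autom. Control*, vol. 37, 1992.

[4] A. D. Flaxman, A. T. Kalai, and H. B. McMahan, "Online convex optimization in the bandit setting: Gradient descent without a gradient," *SODA*, 2005.

[5] T. Lin, Z. Zheng, and M. I. Jordan, "Gradient-free methods for deterministic and stochastic nonsmooth nonconvex optimization," *NeurIPS*, 2022.

[6] D. Ghoshdastidar, A. Dukkipati, and S. Bhatnagar, "Smoothed functional algorithms for stochastic optimization using $q$-Gaussian distributions," *ACM Trans. Model. Comput. Simul.*, vol. 24, 2014.

[7] Y. Nesterov and V. Spokoiny, "Random gradient-free minimization of convex functions," *Found. Comput. Math.*, vol. 17, 2017.

[8] Y. M. Ermoliev, V. I. Norkin, and R. J.-B. Wets, "The minimization of semicontinuous functions: Mollifier subgradients," *SIAM J. Control Optim.*, vol. 33, 1995.

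[9] B. Miasojedow and K. Zakrzewski, "Stochastic mollified gradient descent: Zeroth-order optimization of Borel measurable objectives," arXiv:2612.07387, 2026.

[10] A. Ruszczyński, "Convergence of a stochastic subgradient method with averaging for nonsmooth nonconvex constrained optimization," *Optim. Lett.*, vol. 14, 2020.

[11] R. Pemantle, "Nonconvergence to unstable points in urn models and stochastic approximations," *Ann. Probab.*, vol. 18, 1990.

[12] L. Flokas, E.-V. Vlatakis-Gkaragkounis, and G. Piliouras, "Efficiently avoiding saddle points with zero order methods: No gradients required," arXiv:1910.13021, 2019.

[13] J. Qiu, B. Ma, A. Milzarek, and J. Zhang, "Stochastic saddle avoidance beyond unit excitation and smoothness: A pathwise Lyapunov–Perron framework," arXiv:2608.03001, 2026.

[14] M. Lei, T. K. Pong, M.-C. Yue, L. Zeng, and H. Zhang, "A Gaussian smoothing-based zeroth-order method for Goldstein second-order stationarity," arXiv:2607.21258, 2026.

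[15] P. Bianchi, W. Hachem, and S. Schechtman, "Stochastic subgradient descent escapes active strict saddles on weakly convex functions," *Math. Oper. Res.*, vol. 49, 2024.

[16] D. Davis, D. Drusvyatskiy, and L. Jiang, "Active manifolds, stratifications, and convergence to local minima in nonsmooth optimization," *Found. Comput. Math.*, vol. 26, 2026.

[17] S. Li and J. Hu, "Stochastic subgradient descent at sharply repulsive points: A bounded noise counterexample and Gaussian noise avoidance," arXiv:2610.07777, 2026.

[18] J. Li, "Nonminimizing attraction of stochastic subgradient methods on semialgebraic functions," arXiv:2610.11298, 2026.

[19] J. J. Koenderink, "The structure of images," *Biol. Cybern.*, vol. 50, 1984.

[20] J. Babaud, A. P. Witkin, M. Baudin, and R. O. Duda, "Uniqueness of the Gaussian kernel for scale-space filtering," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 8, 1986.

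[21] T. Lindeberg, *Scale-Space Theory in Computer Vision*. Kluwer, 1994.

[22] H. Mobahi and J. W. Fisher III, "A theoretical analysis of optimization by Gaussian continuation," *AAAI*, 2015.

[23] H. Iwakiri, Y. Wang, S. Ito, and A. Takeda, "Single loop Gaussian homotopy method for non-convex optimization," *NeurIPS*, 2022.

[24] E. Ghadimi, H. R. Feyzmahdavian, and M. Johansson, "Global convergence of the heavy-ball method for convex optimization," *European Control Conference*, 2015.

[25] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*. Academic Press, 1980.

[26] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

[27] F. W. J. Olver et al., Eds., *NIST Handbook of Mathematical Functions*, Sec. 13.2. Cambridge Univ. Press, 2010.
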